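# The Shift Invariance Theorem from first principles

Claude

*Autonomous unpublished manuscript*

**Abstract** The Shift Invariance Theorem of Guha, Indyk and McGregor (Mach. Learn. 72:5–19, 2008) shows that a large class of divergences, Kullback–Leibler and Hellinger among them, cannot be approximated multiplicatively in sublinear space with a constant number of passes over a data stream. The original proof is a reduction from set-disjointness. Its difficulty lies in the linear communication lower bound for that problem, which it cites.

We give a short proof of the whole theorem, including the disjointness bound. The transcript of a disjointness protocol lets an observer guess 5/8 of the bits of a random string on average, and a one-line count shows that this takes exponentially many transcripts. The proof uses no entropy, no Hellinger distance, no error amplification and no cited result.

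**Keywords** Information divergences · Data stream model · Communication complexity · Set-disjointness

## 1 Introduction

A data-stream algorithm scans a long input a few times and keeps only a small summary of it. One of the basic tasks in this model is to compare two distributions whose samples arrive interleaved.

**Definition 1** A *stream over* $[N]$ is a sequence of tokens $\langle p,j\rangle$ and $\langle q,j\rangle$ with $j\in[N]$. It determines *empirical distributions* $p$ and $q$: $p_j$ is the fraction of the $p$-tokens that carry item $j$, and $q_j$ is defined likewise. For $\phi:[0,1]^2\to[0,\infty)$, put $d_\phi(p,q)=\sum_j\phi(p_j,q_j)$. For $\alpha\ge1$, an *$\alpha$-approximation* of $d$ is a number in $[d/\alpha,\alpha d]$.

Polylogarithmic space suffices to approximate the $\ell_2$ distance (Alon et al. 1999) and the $\ell_1$ distance (Indyk 2000). The measures favoured in statistics behave differently.

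**The information divergences** An *$f$-divergence* is given by $\phi(u,v)=uf(v/u)$, with $f$ convex and $f(1)=0$. A *Bregman divergence* is given by $\phi(u,v)=F(u)-F(v)-(u-v)F'(v)$, with $F$ strictly convex. In both cases $\phi(0,0)=0$. Guha et al. (2008) proved that the common examples, other than $\ell_1$ and $\ell_2^2$, need linear space. Their Shift Invariance Theorem gives this conclusion whenever $\phi(u,u+\delta)$ depends strongly enough on $u$.

**Set-disjointness** Their proof invokes the linear lower bound for randomized disjointness protocols. That bound is due to Kalyanasundaram and Schnitger (1992), and Razborov (1992) reproved it by an entropy analysis of large rectangles.

The simplest proofs we know follow Bar-Yossef et al. (2004). They first prove a direct-sum theorem for conditional mutual information, which reduces the problem to the AND of two bits. They then bound information below by Hellinger distance, apply the triangle inequality and a cut-and-paste identity, and convert to variation distance.

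Rao and Yehudayoff (2020) and Kamath et al. (2021) work with variation distance, but retain mutual information and Pinsker's inequality. The density-increment proof of Yang and Zhang (2023) is elementary for deterministic protocols and uses entropy for randomized ones.

**Our contributions** The theorems below are known. Our contribution is the simpler proof.

- In Sect. 3 we prove the disjointness bound by estimating one quantity, the probability of guessing a bit wrongly. The information theory is replaced by the one-line Lemma 3. The comparisons between distances are replaced by the fact that a product of two nonnegative numbers is nonnegative. The argument works directly at error 1/4 and with public randomness.
- In Sect. 4 we deduce the Shift Invariance Theorem in full, with the explicit space bound $\lfloor n/4\rfloor/(80P)$ for $P$ passes. The reduction accepts arbitrary bit strings, so no fixed-weight version of disjointness is needed.

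Several ingredients are borrowed. The input distribution and its conditional independence come from Bar-Yossef et al. (2004), with roots in Razborov (1992). The rank-one structure of transcript probabilities is exploited there and by Braverman and Moitra (2013). The closest relative of our inequality (1) is in Kamath et al. (2021), who isolate the behaviour common to a player's two inputs by simulating the protocol with a "clean" one. Here a minimum of two numbers does that job. Lemma 3 is a counting form of the lower bound for INDEX and random access codes (cf. Kremer et al. 1999; Ambainis et al. 2002), proved by the usual exponential-moment estimate for a maximum. The reduction and the corollaries in Sect. 4 are adapted from Guha et al. (2008).

## 2 Preliminaries

This section sets up protocols and proves two short lemmas. Logarithms are to base 2.

### 2.1 Protocols

By a *deterministic protocol* we mean a partition of $\{0,1\}^k\times\{0,1\}^k$ into rectangles $X\times Y$, each labelled with an answer. Its answer on $(x,y)$ is the label of the rectangle containing $(x,y)$. A *protocol of size $M$* is a randomly chosen deterministic protocol $\Pi$ with at most $M$ rectangles. This includes public-coin communication protocols with at most $M$ transcripts.

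A streaming algorithm uses *$W$ bits* if it has at most $2^W$ memory states. It may consult a random string free of charge. The following simulation is standard (Alon et al. 1999).

**Lemma 2** *Running a $P$-pass, $W$-bit algorithm on a stream of the form $S_A(x)$ followed by $S_B(y)$ gives a protocol of size $2^{2PW}$.*

*Proof* Fix the random string and record the memory state after each of the two parts of each pass. There are at most $2^{2PW}$ records, and the record determines the output. A given record occurs exactly when each of the $2P$ parts takes the preceding state to the next recorded one. Each of these conditions involves only $x$ or only $y$, so the inputs with a given record form a rectangle. □

### 2.2 Guessing a random string

**Lemma 3** *Let $z\in\{0,1\}^k$ be uniform, and let $g:\{0,1\}^k\to\{0,1\}^k$ take at most $M$ values. Then the expected number of positions where $g(z)$ agrees with $z$ is at most $\log M+k\log(3/2)$.*

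*Proof* Write $\operatorname{agr}(w,z)$ for the number of positions where $w$ and $z$ agree. For fixed $w$, the quantity $2^{\operatorname{agr}(w,z)}$ is a product of $k$ independent factors of mean $3/2$. Hence, by convexity,

$$2^{E[\operatorname{agr}(g(z),z)]}\le E\big[2^{\operatorname{agr}(g(z),z)}\big]\le\sum_{w\in\operatorname{range}(g)}E\big[2^{\operatorname{agr}(w,z)}\big]\le M(3/2)^k.\qquad\square$$

## 3 Set-disjointness

Write $x\cdot y=\sum_j x_jy_j$.

**Theorem 4** *Suppose that a protocol $\Pi$ of size $M$ outputs $x\cdot y$ with probability at least $3/4$ for all $x,y\in\{0,1\}^k$ with $x\cdot y\le1$. Then $\log M\ge k/40$.*

The idea is to deal the bits of a random string $z$ to the two players. A correct protocol cannot fully conceal the $i$-th bit of both players, so it reveals something about each $z_i$.

*Proof* Choose $s,z\in\{0,1\}^k$ uniformly, independently of each other and of $\Pi$, and set

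$$x_j=s_jz_j,\qquad y_j=(1-s_j)z_j.$$

An observer is shown $\Pi$, $s$ and the rectangle containing $(x,y)$. She guesses each $z_i$ to be its more likely value given what she sees, choosing 0 in a tie. We claim that *each guess is wrong with probability at most $3/8$.*

The claim implies the theorem. Once $\Pi$ and $s$ are fixed, her string of guesses is a function of $z$ with at most $M$ values. Averaging Lemma 3 over $\Pi$ and $s$ gives $5k/8\le\log M+k\log(3/2)$. Since $3^5<2^8$, we have $\log(3/2)<3/5$, and so $\log M\ge k/40$.

To prove the claim, fix $i$ and condition on $\Pi$ and on all $s_j$ with $j\ne i$. For $u,v\in\{0,1\}$, let $x^u$ be $x$ with its $i$-th bit set to $u$, and let $y^v$ be $y$ with its $i$-th bit set to $v$. For each rectangle $R=X\times Y$ of $\Pi$, put

$$A_u=\Pr[x^u\in X],\quad B_v=\Pr[y^v\in Y],\quad A_*=\min(A_0,A_1),\quad B_*=\min(B_0,B_1).$$

The strings $x^u$ and $y^v$ depend on disjoint sets of the bits $z_j$, $j\neq i$. They are therefore independent of each other and of $(s_i,z_i)$, and $\Pr[(x^u,y^v)\in R]=A_uB_v$.

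If $s_i=1$, the input is $(x^{z_i},y^0)$. So the observer sees $s_i=1$ and $R$, with $z_i=u$, with probability $A_uB_0/4$. She picks the likelier $u$, so this view contributes $A_*B_0/4$ to her error. In the same way, the view consisting of $s_i=0$ and $R$ contributes $A_0B_*/4$. Since $(A_0-A_*)(B_0-B_*)\ge0$, her error probability is

$$\frac14\sum_R\big(A_*B_0+A_0B_*\big)\ \le\ \frac14\sum_RA_0B_0+\frac14\sum_RA_*B_*.\tag{1}$$

The rectangles form a partition, so $\sum_RA_0B_0=1$. For the last sum, note that $x^u\cdot y^u=u$. The conditional probability $e_u$ that $\Pi$ errs on $(x^u,y^u)$ is thus the sum of $A_uB_u$ over the rectangles not labelled $u$. Every rectangle is counted in $e_0$ or in $e_1$, and $A_*B_*\le A_uB_u$ for both values of $u$. Hence $\sum_RA_*B_*\le e_0+e_1$.

Now remove the conditioning. The pair $(x^u,y^u)$ is independent of $\Pi$, so $E[e_u]\le1/4$. The observer errs with probability at most $\frac14\left(1+\frac14+\frac14\right)=\frac38$. □

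## 4 Multiplicative approximations

We can now prove the main theorem, which is Theorem 7 of Guha et al. (2008). We state it for each $n$ separately, so $a$, $b$, $c$ and $\alpha$ may depend on $n$.

**Theorem 5** (Shift Invariance Theorem) *Let $\phi:[0,1]^2\to[0,\infty)$ vanish on the diagonal, and let $n\ge4$ and $\alpha\ge1$. Suppose that $a,b,c\in\mathbb N$ and $t=an/4+bn+cn/2$ satisfy*

$$\max\left(\phi\Big(\frac at,\frac{a+c}t\Big),\phi\Big(\frac{a+c}t,\frac at\Big)\right)>\frac{\alpha^2n}4\left(\phi\Big(\frac{b+c}t,\frac bt\Big)+\phi\Big(\frac bt,\frac{b+c}t\Big)\right).\tag{2}$$

*Consider a $P$-pass, $W$-bit algorithm that $\alpha$-approximates $d_\phi(p,q)$ with probability at least $3/4$ on every stream over $[5n/4]$ of length at most $8t=O((a+b+c)n)$. Then $W\ge\lfloor n/4\rfloor/(80P)$. In particular, $W=\Omega(n)$ for any constant number of passes.*

In the proof, Alice chooses a base level, $a$ or $b$, for each item. Bob chooses the items at which $p$ and $q$ differ by $c$ tokens.

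*Proof* Multiplying $a,b,c$ by 4 leaves (2) unchanged. So it suffices to treat integer $t$, using streams of length $2t$. Exchanging $p$ and $q$ in the construction if necessary, we may assume that the first term attains the maximum in (2). Put

$$k=\lfloor n/4\rfloor,\qquad H=\phi\Big(\frac at,\frac{a+c}t\Big),\qquad L=\phi\Big(\frac{b+c}t,\frac bt\Big)+\phi\Big(\frac bt,\frac{b+c}t\Big).$$

Then $H>\alpha^2kL$ and $t\ge k(a+2b+c)$. Given $x,y\in\{0,1\}^k$, build a stream on $2k+1\le5n/4$ items as follows.

- Alice's part $S_A(x)$ gives $p$ and $q$ identical counts. For $i\in[k]$, item $i$ gets count $a$ if $x_i=1$ and $b$ otherwise, and item $k+i$ gets count $b$. The filler item $2k+1$ brings each total to $t-kc$, which is possible since $t-kc\ge k(a+2b)$.
- Bob's part $S_B(y)$ contains, for each $i\in[k]$, $c$ copies of $\langle p,k+i\rangle$. It also contains $c$ copies of $\langle q,i\rangle$ if $y_i=1$, and $c$ copies of $\langle q,k+i\rangle$ otherwise.

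Each distribution receives exactly $t$ tokens. Items beyond $2k$ contribute nothing to $d_\phi(p,q)$. For the other items, the $(p,q)$-counts and contributions are:

| Case | Item $i$ | Item $k+i$ | Joint contribution |
|---|---|---|---|
| $y_i=0$ | equal | equal | $0$ |
| $x_i=0,\ y_i=1$ | $(b,\,b+c)$ | $(b+c,\,b)$ | $L$ |
| $x_i=1,\ y_i=1$ | $(a,\,a+c)$ | $(b+c,\,b)$ | at least $H$ |

If $x\cdot y=0$, then $d_\phi(p,q)\le kL$, and an $\alpha$-approximation is at most $\alpha kL$. If $x\cdot y=1$, then $d_\phi(p,q)\ge H>\alpha^2kL$, and an $\alpha$-approximation exceeds $\alpha kL$. Comparing the output with $\alpha kL$ therefore computes $x\cdot y$ with probability at least $3/4$. By Lemma 2 and Theorem 4, $2PW\ge k/40$. □

If the factor $\alpha^2n/4$ in (2) is weakened to $\alpha^2w/4$ with $4\le w\le n$, the same proof with $k=\lfloor w/4\rfloor$ gives $W=\Omega(w/P)$. This is the extension noted by Guha et al. (2008). Their stream has $an/4+bn+cn/4$ tokens per distribution, slightly fewer than the stated $t$. Because of the filler item, our proof works for either value of $t$.

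For completeness we recall how their two applications follow. Both use $a,b\ge1$, so the streams above never evaluate $\phi$ at a point with exactly one zero coordinate. It does not matter if $\phi$ is infinite at such points. In both applications $\alpha$ is any polynomial in $n$, and the streams have polynomial length.

**Corollary 6** ($f$-divergences) *If $f$ is twice differentiable and $f''>0$, then $\alpha$-approximating the $f$-divergence in a constant number of passes takes $\Omega(n)$ bits.*

*Proof* Subtracting $f'(1)(u-1)$ from $f(u)$ preserves the divergence and gives $f\ge0$, $f(2)>0$ and $f(1+h)=O(h^2)$ as $h\to0$. Take $a=c=1$. Then $tH=f(2)$, while

$$tL=b\,f\Big(1+\frac1b\Big)+(b+1)\,f\Big(1-\frac1{b+1}\Big)=O(1/b).$$

So (2) holds with $b=\lceil C\alpha^2n\rceil$, for a large enough constant $C$. □

**Corollary 7** (Bregman divergences) *Let $F$ be twice differentiable and let $\rho,z_0>0$. Suppose that on the range $0<z_2\le z_1\le z_0$, the ratio $F''(z_1)/F''(z_2)$ is either always at least $(z_1/z_2)^\rho$ or always at most $(z_2/z_1)^\rho$. Then $\alpha$-approximating the Bregman divergence of $F$ in a constant number of passes takes $\Omega(n)$ bits.*

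*Proof* Let $c=1$ and $m=\lceil2(\alpha^2n)^{1/\rho}\rceil$. Take $(a,b)=(m,1)$ in the first case and $(a,b)=(1,m)$ in the second. By the mean value theorem, for $r\in\{1,m\}$,

$$\sigma_r:=\phi\Big(\frac rt,\frac{r+1}t\Big)+\phi\Big(\frac{r+1}t,\frac rt\Big)=\frac{F''(\xi_r)}{t^2}\quad\text{for some }\xi_r\in\Big(\frac rt,\frac{r+1}t\Big).$$

We have $\xi_m/\xi_1\ge m/2\ge1$, and $\xi_m\le8/n\le z_0$ for large $n$. Hence $\sigma_a\ge\alpha^2n\,\sigma_b>0$. The left side of (2) is at least $\sigma_a/2$ and the right side is $\alpha^2n\,\sigma_b/4$, so (2) holds. □

## 5 Conclusions and open questions

The Shift Invariance Theorem, for any constant number of passes, rests on the same count as the one-way lower bound for INDEX: a short description cannot predict much more than half of a random string. Interaction between the players is handled by the single inequality (1).

We have treated only two players, which is all the theorem needs. Lower bounds for higher frequency moments use disjointness with many players, where the dependence on their number matters. Is there an equally short guessing argument that gives the optimal dependence?

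## References

Alon, N., Matias, Y., & Szegedy, M. (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, *58*(1), 137–147.

Ambainis, A., Nayak, A., Ta-Shma, A., & Vazirani, U. (2002). Dense quantum coding and quantum finite automata. *Journal of the ACM*, *49*(4), 496–511.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, *68*(4), 702–732.

Braverman, M., & Moitra, A. (2013). An information complexity approach to extended formulations. In *ACM symposium on theory of computing* (pp. 161–170).

Guha, S., Indyk, P., & McGregor, A. (2008). Sketching information divergences. *Machine Learning*, *72*, 5–19.

Indyk, P. (2000). Stable distributions, pseudorandom generators, embeddings and data stream computation. In *IEEE symposium on foundations of computer science* (pp. 189–197).

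Kalyanasundaram, B., & Schnitger, G. (1992). The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, *5*(4), 545–557.

Kamath, A., Price, E., & Woodruff, D. P. (2021). A simple proof of a new set disjointness with applications to data streams. In *Computational complexity conference*. arXiv:2105.11338.

Kremer, I., Nisan, N., & Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*, *8*(1), 21–49.

Rao, A., & Yehudayoff, A. (2020). *Communication complexity and applications*. Cambridge: Cambridge University Press.

Razborov, A. A. (1992). On the distributional complexity of disjointness. *Theoretical Computer Science*, *106*(2), 385–390.

Yang, G., & Zhang, J. (2023). Lifting theorems meet information complexity: known and new lower bounds of set-disjointness. arXiv:2309.13517.
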